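# Offline Pricing with High-Dimensional Linear Valuations: Partial Exploration, Covariate Shift and Local Privacy Are Exponentially Hard Only Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing a new market from privatized logs involves three distributional shifts: partial exploration of prices, covariate shift, and local differential privacy (LDP). Mun, Xu and Fan proposed handling all three by one pessimism principle. We show that their combination can be exponentially harder than any two of them.

We study $d$-dimensional linear valuations with zero or small uniform noise. The target-to-source density ratio is at most $C$, near-optimal prices are explored at target contexts, and the target is revealed after privatization. Let $N=n\varepsilon^2$ with $\varepsilon\le1$, and fix the exploration constant. If any one shift is removed, a one-pass, sequentially interactive algorithm has regret $O((C^2d/N)^{1/12})$. If all three are present and $d\gtrsim\log^2N$, every protocol, even a fully interactive one, has worst-case regret $\Omega((\log N)^{-5/2})$ for each fixed $C>1$.

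We also construct a nearly optimal pessimistic policy. For $\log^2N\lesssim d\le\sqrt N$ and $\sqrt{\log N}\le C\le N$, the minimax regret is $(\log C/\log N)^2$ up to a factor $O((\log\log N)^2)$. For noiseless valuations and non-interactive mechanisms, we determine its exact order.

## 1 Introduction

**Data-generating Process** The logs consist of $n$ i.i.d. records $W_i=(X_i,T_i,Y_i)$. The context $X$ has an unknown law $P$ on the Euclidean unit ball of $\mathbb R^d$. The price $T\in[0,1]$ is drawn from an unknown logging policy $\pi_{\rm off}(\cdot\mid X)$. Valuations are linear, as in feature-based pricing [4]. For $\vartheta\in\Theta:=\{\vartheta:\|\vartheta\|\le1/4\}$, put
$$v_\vartheta(x):=\tfrac12+\langle\vartheta,x\rangle\in[\tfrac14,\tfrac34].$$
The true parameter is $\theta\in\Theta$, and $v:=v_\theta$. The purchase indicator is $Y=\mathbb 1\{T\le v(X)+\sigma U\}$, where $\sigma\in[0,1/8]$ is known and $U$ is uniform on $[0,1]$ and independent of $(X,T)$. With $G(u):=\Pr(\sigma U<u)$, the expected revenue is
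$$f(x,t)=t\,\big(1-G(t-v(x))\big).$$
The optimal price is $v(x)$ (Lemma 6). For $\sigma>0$, the revenue is Lipschitz and demand is linear in price, capped at one. All prices below $v(x)$ produce the same outcome, which is why exploration matters in this model.

**Off-policy Learning under Covariate Shift and Local Differential Privacy** A policy $\pi$ is deployed in a market with context law $Q$, where its value is $V(\pi):=\mathbb E_Qf(X,\pi(X))$. Its regret is $\mathbb E_Qv(X)-V(\pi)$. We assume that the logs cover the optimal policy on this market.

**Assumption 1** (Bounded covariate shift). *For some $C\ge1$, we have $Q\le CP$.*

**Assumption 2** (Near-optimal price exploration). *For some $\zeta\in(0,1]$, for $Q$-almost every $x$ and all $h\in(0,1/4]$,*
$$\pi_{\rm off}\big([v(x)-h,\,v(x)]\mid x\big)\ge\zeta h .$$

The records first pass through an $\varepsilon$-LDP protocol (Definition 1), which produces a transcript $Z$. As in [14], the protocol does not depend on $Q$. The learner is then given $Q$ exactly and computes a policy from $(Z,Q)$. The constants $\sigma,C,\zeta$ are known throughout.

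Let $R^*$ be the minimax expected regret over all instances $(\theta,P,\pi_{\rm off},Q)$ satisfying Assumptions 1 and 2. Let $R^*_{\rm NI}$ be the same quantity for non-interactive protocols. We take $\varepsilon\in(0,1]$ and write
$$N:=n\varepsilon^2,\qquad L:=\log N,\qquad \kappa:=C/\zeta .$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

**Previous Approaches** Pessimism allows offline learning when only the optimal policy is covered [9, 17]. Mun, Xu and Fan [14] regard off-policy data, covariate shift and LDP as three instances of distributional shift. For Hölder rewards, they obtain the non-private minimax rate and a valid private lower confidence bound, built from noisy bin counts. They give no private regret bound, and the number of bins is exponential in $d$. Optimal private rates based on binning are known for online pricing [3] and for bandits with transfer [13].

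Dagan and Feldman [5] prove exponential LDP lower bounds for learning linear models. Their bounds concern non-interactive protocols, and interaction makes their problems polynomial. Kalai and Kanade [11] show that learning under arbitrary covariate shift is computationally equivalent to learning with one-sided noise. Our lower bound is statistical, allows any amount of interaction, and holds for any fixed density ratio $C>1$.

**Our Contribution** We determine whether the three shifts can be handled together at polynomial cost in a parametric model. For fixed $C>1$ and $\zeta$, and $\log^2N\lesssim d\le\sqrt N$, the answer is as follows.

| Partial exploration | Covariate shift | LDP | Minimax regret |
|---|---|---|---|
| yes | yes | no | $O((d/n)^{1/12})$ |
| yes | no | yes | $O((d/N)^{1/12})$ |
| no | yes | yes | $O((d/N)^{1/12})$ |
| yes | yes | yes | between $\Omega(L^{-5/2})$ and $O(L^{-2}\log^2L)$ |

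For $\sqrt L\le C\le N$, the bounds in the last row improve to $(\log C/L)^2$, up to a factor $O(\log^2L)$. We also show that timing is decisive. Knowing the mean of $Q$ before privatization restores a polynomial rate, whereas knowing all of $Q$ afterwards does not.

Several ingredients are borrowed. The hardness of parities under LDP goes back to [12]. Hiding a lattice-like direction and lifting polynomials to linear functions appears in [6]. One-sided Chebyshev approximation was used for reliable learning in [10], and one-sided private surrogate losses in [8]. Our non-interactive lower bound follows the moment-matching strategy of [5].

## 2 Pricing policy under two shifts

**Definition 1** (Local differential privacy). *A protocol is $\varepsilon$-LDP if, given records $w_1,\dots,w_n$, its transcript has density $\prod_iM_i(z,w_i)$ with respect to a fixed measure $\nu$, where $M_i(z,w)\le e^\varepsilon M_i(z,w')$ for all $i,z,w,w'$. It is non-interactive if the transcript consists of a public random seed and, given the seed, independent $\varepsilon$-private messages, one from each record.*

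The product form holds whenever each party's messages depend only on its own record, its own randomness and earlier messages. The definition therefore includes fully interactive protocols, in which a party may speak many times.

**Privacy mechanism.** Our protocols use a Gaussian variant of the vector mechanism of [7].

> **Algorithm 1** Privatizing a vector $\phi$ with $\|\phi\|\le1$
> 1. Draw a random unit vector $e$ with $\mathbb Ee=\phi$, and an independent $g\sim N(0,I)$.
> 2. Set $\tau=\operatorname{sign}\langle g,e\rangle$, and flip $\tau$ with probability $1/(1+e^\varepsilon)$.
> 3. Return $c_\varepsilon\tau g$, where $c_\varepsilon:=\sqrt{\pi/2}\,\coth(\varepsilon/2)\le3/\varepsilon$.

**Pessimistic objective.** Let $\Phi(u):=\int_0^uG$, and take the convex matching loss [2]
$$\ell_\vartheta(x,t,y):=\Phi(t-v_\vartheta(x))-(1-y)(t-v_\vartheta(x)).$$
Following the regularized form of pessimism in [17], we minimize
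$$\mathbb E\,\ell_\vartheta(W)+\lambda\langle\vartheta,\mathbb E_QX\rangle \tag{1}$$
over $\Theta$. The penalty favors parameters that assign low valuations to the target market. Algorithm 2 in Appendix A minimizes (1) by private stochastic gradient descent.

**Theorem 1** (Any two shifts). *Under Assumptions 1 and 2, Algorithm 2 has expected regret at most $14(\kappa^2d/N)^{1/12}$ in each of the following settings.*

- *(a) No privacy: the raw records are available, and $N:=n$.*
- *(b) No covariate shift: $Q=P$.*
- *(c) Full exploration: $\pi_{\rm off}(\cdot\mid x)\ge\zeta\,\mathrm{Leb}$ on $[0,1]$ for $Q$-almost every $x$.*
- *(d) All three shifts are present, but $\mathbb E_QX$ is announced before privatization.*

*In (b)–(d), the protocol is $\varepsilon$-LDP and sequentially interactive.*

The proof is in Appendix C. We have not optimized the exponent $1/12$.

Mun, Xu and Fan state their exploration condition at all source contexts, although their regret bound uses it only at target contexts. We impose it only at target contexts, and the distinction matters. If Assumption 2 held $P$-almost everywhere, part (b) would give a polynomial rate, since regret under $Q$ is at most $C$ times regret under $P$.

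## 3 Pricing policy under three shifts

**Theorem 2** (All three shifts). *There is an absolute constant $A$ such that the following hold for all $N\ge A$, $\sigma\in[0,1/8]$ and $\zeta\in(0,1]$.*

*(a) If $d\ge AL^2$ and $C>1$, then*
$$R^*\gtrsim L^{-2}\min\{1,(C-1)L^{-1/2}\}.$$

*(b) If $d\ge AL^2$ and $\sqrt L\le C\le N$, then, with $\rho:=(\log C)/L$,*
$$R^*\gtrsim\rho^2/\log^2(e/\rho).$$

*(c) For fixed $d\ge100$ and $C>1$, there is $c(d,C)>0$ such that $R^*\ge c(d,C)\,N^{-10/\sqrt d}$.*

The proof is in Appendix D. Part (c) shows that this $d$-parameter model has a curse of dimensionality: its minimax exponent tends to zero as $d$ grows.

Every logged customer buys in the hard instances, so predicting logged outcomes is trivial. The difficulty is to learn whether the target segment was ever offered the higher of two prices. We encode the answer in a parity, which local privacy hides.

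**Twofold pessimistic confidence set.** We now construct one private release that serves every admissible target. Put
$$k:=\lfloor L/28\rfloor,\qquad b:=2\left(\frac{\log(20\kappa k^4)}{k}\right)^2 .$$
If $\sigma=0$, let $\tilde v\equiv1$. If $\sigma>0$, let $\tilde v:=v_{\tilde\vartheta}$, where $\tilde\vartheta$ is the estimate from Algorithm 2 with $\lambda=0$ on the first half of the records. Each remaining party computes
$$S:=Y\min\{T,\tilde v(X)\}.$$
This price is at most $v(X)$ when $\sigma=0$, and approximately so when $\sigma>0$.

Let $\mathrm{Ch}_k(s)=\sum_jc_js^j$ be the Chebyshev polynomial of degree $k$, and let $p(u):=1+\mathrm{Ch}_k(1+2u)$. The score
$$\Psi(\vartheta):=\mathbb E\big[p(S-v_\vartheta(X))\mid\tilde v\big]$$
becomes large when $v_\vartheta$ falls below $S$, even on a small set.

The score is linear in a single feature vector. Define $\xi:=(S,X)/\sqrt2$ and $\alpha_\vartheta:=2\sqrt2\,(1,-\vartheta)$, and set
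$$\phi:=(k+1)^{-1/2}\big(\xi^{\otimes j}\big)_{j=0}^k,\qquad w_\vartheta:=(k+1)^{1/2}\big(c_j\alpha_\vartheta^{\otimes j}\big)_{j=0}^k .$$
Then $\|\phi\|\le1$ and $p(S-v_\vartheta(X))=1+\langle w_\vartheta,\phi\rangle$. Each party in the second half releases $\phi$ through Algorithm 1. With $\bar Z$ the average message, let
$$\widehat\Psi(\vartheta):=1+\langle w_\vartheta,\bar Z\rangle,\qquad\mathcal K:=\{\vartheta\in\Theta:\widehat\Psi(\vartheta)\le4\}. \tag{2}$$

**Proposition 3.** *Suppose Assumptions 1 and 2 hold, $N\ge A$, $d\le\sqrt N$ and $b\le1/4$. With probability $1-O(e^{-k})$, we have $\theta\in\mathcal K$ and*
$$Q(v_\vartheta<v-b)\le2b\quad\text{for every }\vartheta\in\mathcal K .$$

The proof is in Appendix E.1.

**Pricing policy.** Once $Q$ is revealed, we minimize the worst-case share of overcharged customers:
$$\hat\vartheta\in\arg\min_{\vartheta'\in\mathcal K}\ \sup_{\vartheta\in\mathcal K}Q(v_\vartheta<v_{\vartheta'}-b),\qquad\hat\pi:=(v_{\hat\vartheta}-b)_+. \tag{3}$$
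The objective is lower semicontinuous and $\mathcal K$ is compact, so the minimum is attained. If $\mathcal K$ is empty, we set $\hat\vartheta=0$.

**Theorem 4.** *Let $N\ge A$ and $\sigma\in[0,1/8]$.*

*(a) Under Assumptions 1 and 2, if $d\le\sqrt N$, policy (3) has expected regret $\lesssim(\log(\kappa L)/L)^2$. Its protocol is $\varepsilon$-LDP, and is non-interactive when $\sigma=0$.*

*(b) If $d\ge9L$, $C\ge2$ and $\kappa\le N$, then $R^*_{\rm NI}\gtrsim(\log(\kappa L)/L)^2$.*

The proof is in Appendices E.2 and E.3. Combining Theorems 2(b) and 4 gives the minimax rates.

**Corollary 5.** *Let $N\ge A$ and fix $\zeta$. If $AL^2\le d\le\sqrt N$ and $\sqrt L\le C\le N$, then*
$$\frac{\rho^2}{\log^2(e/\rho)}\lesssim R^*\lesssim\rho^2,\qquad\rho=\frac{\log C}{\log N},$$
*where the upper constant depends on $\zeta$. If $\sigma=0$, $9L\le d\le\sqrt N$, $C\ge2$ and $\kappa\le N$, then*
$$R^*_{\rm NI}\asymp\left(\frac{\log(C/\zeta)+\log\log N}{\log N}\right)^2 .$$

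In the first range, regret $\delta$ thus corresponds to $N=C^{\tilde\Theta(1/\sqrt\delta)}$, where $\tilde\Theta$ hides a factor $\log(1/\delta)$. In Theorem 1, the sample size grows only as $C^2$. For interactive protocols and fixed $C$, the gap between the exponents $2$ and $5/2$ remains open.

## A Algorithms

> **Algorithm 2** Pricing under two shifts
> 1. Set $\eta=2\sqrt{d/N}$ and $s=(\kappa\eta)^{1/3}$. Set $\lambda=0$ in setting (c), and $\lambda=\min\{1,\eta/s\}$ otherwise.
> 2. Set $\bar x_i=X_i$ in setting (b), and $\bar x_i=\mathbb E_QX$ in (a) and (d). When $\lambda=0$, set $\bar x_i=0$.
> 3. Start from $\vartheta_1=0$. For $i=1,\dots,n$, party $i$ computes
> $$g_i=\big(1-Y_i-G(T_i-v_{\vartheta_i}(X_i))\big)X_i+\lambda\bar x_i$$
> and releases $Z_i$ by applying Algorithm 1 to $g_i/2$. Let $\vartheta_{i+1}$ be the projection of $\vartheta_i-\frac{\varepsilon}{24\sqrt{dn}}\,2Z_i$ onto $\Theta$.
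> 4. Return $\hat\vartheta=n^{-1}\sum_{i\le n}\vartheta_i$ and $\hat\pi=(v_{\hat\vartheta}-\sqrt s)_+$.
>
> In setting (a), run the algorithm after $Q$ is revealed, with $Z_i=g_i/2$ and with $\varepsilon=1$ in the step size.

> **Algorithm 3** Pricing under three shifts
> 1. Compute $\tilde v$ from the first half of the records. No records are needed if $\sigma=0$.
> 2. Release $\phi$ through Algorithm 1 on the second half, and form $\mathcal K$ by (2).
> 3. When $Q$ is revealed, return (3).

## B Technical lemmas and definitions

**Lemma 6** (Pointwise regret). *For all $x$ and $t\in[0,1]$,*
$$\tfrac13|t-v(x)|\le v(x)-f(x,t)\le(v(x)-t)_++\mathbb 1\{t>v(x)\}.$$

*Proof.* For $t\le v$, the middle term is $v-t$. Otherwise, $u:=t-v\in(0,3/4]$, and the upper bound is immediate. If $G(u)=1$, the middle term is $v\ge1/4\ge u/3$. If $G(u)<1$, it is $u(t/\sigma-1)\ge u$. ∎

**Lemma 7** (The mechanism). *Algorithm 1 is $\varepsilon$-private, and its output $Z$ satisfies $\mathbb EZ=\phi$. For every $w$, $|\langle w,Z\rangle|$ has the law of $c_\varepsilon\|w\|\,|N(0,1)|$.*

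*Proof.* Given $e$, the density of $\tau g$ relative to the Gaussian law is $2e^\varepsilon/(1+e^\varepsilon)$ on one halfspace and $2/(1+e^\varepsilon)$ on the other. This proves privacy. Also $\mathbb E[\tau g\mid e]=\tanh(\varepsilon/2)\sqrt{2/\pi}\,e$ and $|\tau|=1$. ∎

Define the excess loss $\mathcal E(\vartheta):=\mathbb E[\ell_\vartheta(W)-\ell_\theta(W)]$.

**Lemma 8** (Excess loss). *Under Assumptions 1 and 2, every $\vartheta\in\Theta$ satisfies the following.*

- *(i) $\mathbb E_Q(v-v_\vartheta)_+^3\le16\kappa\,\mathcal E(\vartheta)$.*
- *(ii) Under full exploration, $\mathbb E_Q(v_\vartheta-v)_+^3\le6\kappa\,\mathcal E(\vartheta)$.*
- *(iii) If $\sigma>0$ and $S=Y\min\{T,v_\vartheta(X)\}$, then $\mathbb E(S-v(X))_+^2\le\mathcal E(\vartheta)$.*

*Proof.* Put $u=T-v(X)$ and $u'=T-v_\vartheta(X)$. Since $\mathbb E[1-Y\mid X,T]=G(u)$,
$$\mathcal E(\vartheta)=\mathbb ED,\qquad D:=\int_u^{u'}(G(s)-G(u))\,ds\ge0 .$$
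Note that $G(s)=0$ for $s\le0$ and $G(s)\ge s$ on $[0,1]$.

(i) Suppose $g:=v(x)-v_\vartheta(x)\in(0,1/2]$. Given $X=x$, the event $u\in[-g/2,0]$ has probability at least $\zeta g/2$. On it, $u'\ge g/2$, so $D\ge g^2/8$. Hence $\mathbb E[D\mid X=x]\ge\zeta g^3/16$ for $Q$-almost every such $x$. Integrate against $P\ge Q/C$.

(ii) Suppose $g:=v_\vartheta(x)-v(x)>0$. For $u\in(0,g)$, we have $u'=u-g<0$, so $D\ge(g-u)G(u)\ge(g-u)u$. Hence $\mathbb E[D\mid X=x]\ge\zeta g^3/6$. Integrate as before.

(iii) If $S>v(X)$, then $Y=1$, $0<u\le\sigma$ and $S-v(X)=u-u'_+$. Therefore
$$D\ge\int_{u'_+}^u\frac{u-s}{\sigma}\,ds=\frac{(S-v(X))^2}{2\sigma}\ge(S-v(X))^2 .\qquad∎$$

The next lemma underlies all our lower bounds. Its divergence estimate in the non-interactive case is due to Edmonds, Nikolov and Ullman; see [8].

**Lemma 9** (Hidden pairs). *Let $a$ be a random index. For each $a$, take two instances satisfying Assumptions 1 and 2, with record laws $\mu_a^0,\mu_a^1$ and a common target $Q_a$. Suppose their optimal prices differ by $\delta$ on a set of $Q_a$-mass $\omega$. Suppose also that $18N\Lambda\le1$ and*
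$$\mathbb E_a\Big(\int r\,d(\mu_a^1-\mu_a^0)\Big)^2\le\Lambda\|r\|_\infty^2\quad\text{for all bounded measurable }r. \tag{4}$$
*Then $R^*_{\rm NI}\ge\omega\delta/12$. If $\mu_a^0$ does not depend on $a$, then also $R^*\ge\omega\delta/12$.*

*Proof.* Let $\Pi_a^0,\Pi_a^1$ be the transcript laws. We first show that, in both cases,
$$\mathbb E_a\mathrm{KL}(\Pi_a^0\|\Pi_a^1)\le ne^\varepsilon(e^\varepsilon-1)^2\Lambda\le9N\Lambda. \tag{5}$$

*Interactive protocols, with $\mu_a^0=\mu^0$.* Put $\bar M_i(z)=\int M_i(z,\cdot)\,d\mu^0$ and $r_{i,z}=M_i(z,\cdot)/\bar M_i(z)\in[e^{-\varepsilon},e^\varepsilon]$. Since the records are independent,
$$\frac{d\Pi_a^1}{d\Pi^0}(z)=\prod_i(1+s_i),\qquad s_i:=\int(r_{i,z}-1)\,d(\mu_a^1-\mu^0),\qquad1+s_i\ge e^{-\varepsilon}.$$
For each fixed $w$, the function $M_i(z,w)\prod_{j\ne i}\bar M_j(z)$ is a probability density in $z$. Thus $\mathbb E_{\Pi^0}r_{i,Z}(w)=1$, and so $\mathbb E_{\Pi^0}s_i=0$. The inequality $-\log(1+s)\le-s+s^2/(1+s)$ gives
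$$\mathrm{KL}(\Pi^0\|\Pi_a^1)\le e^\varepsilon\sum_i\mathbb E_{\Pi^0}s_i^2 .$$
Because $\Pi^0$ does not depend on $a$, we may average over $a$ with $z$ fixed. Applying (4) to $r_{i,z}-1$ gives (5).

*Non-interactive protocols.* Condition on the seed and fix a record $w_0$. Let $r_z(w)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of message $i$ under record $w$, relative to its law $K_i$ under $w_0$. The KL divergence of this message is at most its $\chi^2$ divergence, which is at most
$$e^\varepsilon\int\Big(\int(r_z-1)\,d(\mu_a^1-\mu_a^0)\Big)^2K_i(dz).$$
Averaging over $a$ and summing over $i$ gives (5).

*Conclusion.* By (5) and Pinsker's inequality, some $a$ has $\mathrm{TV}(\Pi_a^0,\Pi_a^1)\le1/2$. For this $a$, the learner receives the same target in both instances. By Lemma 6, the two regrets of any fixed policy sum to at least $\omega\delta/3$. The two expected regrets therefore sum to at least $\omega\delta/6$. ∎

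## C Proof of Theorem 1

The bound is trivial if $s>1$. Assume $s\le1$, so that $\eta/s=s^2/\kappa\le1$. We have $\|g_i\|\le2$, and privacy follows from Lemma 7.

The vector $2Z_i$ is a conditionally unbiased subgradient, at $\vartheta_i$, of the convex function
$$F(\vartheta):=\mathcal E(\vartheta)+\lambda\,\mathbb E_Q(v_\vartheta-v).$$
Its second moment is at most $\Gamma^2:=36d/\varepsilon^2$. On a ball of radius $r$, averaged projected stochastic subgradient descent from the center, with step $r/(\Gamma\sqrt n)$, has expected error at most $r\Gamma/\sqrt n$ [15]. Since $F(\theta)=0$, we obtain $\mathbb EF(\hat\vartheta)\le\eta$.

Let $e_-:=\mathbb E\,\mathbb E_Q(v-v_{\hat\vartheta})_+$ and $e_+:=\mathbb E\,\mathbb E_Q(v_{\hat\vartheta}-v)_+$. In settings (a), (b) and (d), multiply $\mathbb EF(\hat\vartheta)\le\eta$ by $\kappa$. Lemma 8(i) and Jensen's inequality then give
$$\tfrac1{16}e_-^3+s^2e_+\le s^3+s^2e_- .$$
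This forces $e_-\le5s$, and hence $e_+\le6s$. In setting (c), we have $\mathbb E\,\mathcal E(\hat\vartheta)\le\eta$, and Lemma 8(i)–(ii) gives the same two bounds.

By Lemma 6 and Markov's inequality, the expected regret is at most
$$\sqrt s+e_-+e_+/\sqrt s\le12\sqrt s\le14(\kappa^2d/N)^{1/12}.\qquad∎$$

## D Proof of Theorem 2

### D.1 Construction of problem instances

**Contexts and valuations.** Fix integers $q\ge2$ and $m,J\ge1$, and put $B:=mq^2$. Let $P_0$ be the uniform law of $y=(y_1,\dots,y_J)$, with blocks $y_j\in\{0,\dots,q-1\}^m$. The hidden index $a=(a_1,\dots,a_J)$ has the same form.

Let $\beta_j$ be a most likely value of $\langle a_j,y_j\rangle$ under $P_0$, and define the integers
$$z_j:=\langle a_j,y_j\rangle-\beta_j .$$
The inner product takes at most $B$ values, so $P_0(z_j=0)\ge1/B$. For $q=2$, the central binomial bound gives $P_0(z_j=0)\ge1/(2\sqrt m)$.

The vectors
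$$\bar y_j:=\frac{(y_j/q,\ \sqrt m)}{\sqrt{2m}},\qquad\bar a_j:=\frac{(a_j/q,\ -\sqrt m\,\beta_j/B)}{\sqrt{2m}}$$
have norm at most one and inner product $z_j/(2B)$. In dimension $1+J(m+1)^2$, padded with zeros if $d$ is larger, set
$$x(y):=\frac1{\sqrt2}\Big(1,\ \big(J^{-1/2}\bar y_j^{\otimes2}\big)_{j\le J}\Big),\qquad\theta_a:=\frac{\sqrt2}8\Big(-\frac1{40B^2},\ \big(J^{-1/2}\bar a_j^{\otimes2}\big)_{j\le J}\Big).$$
Then $\|x(y)\|\le1$, $\theta_a\in\Theta$, and
$$v_{\theta_a}(x(y))=\frac12+\frac1{32B^2}\Big(\frac1J\sum_jz_j^2-\frac1{10}\Big). \tag{6}$$
The minimum of (6) is $1/2-\delta$, where $\delta:=1/(320B^2)$, and it is attained on $\{z=0\}$. The map $y\mapsto x(y)$ is injective and never zero, so we identify $y$ with $x(y)$.

**Source distributions.** In Appendix D.2 we choose laws $P_a$, supported on $\{\sum_jz_j^2>J/10\}$, such that
$$\mathbb E_a\Big(\int r\,d(P_a-P_0)\Big)^2\le\Lambda\|r\|_\infty^2. \tag{7}$$
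Instance 0 has parameter $0$, and instance 1 has parameter $\theta_a$. Their logs are the following mixtures.

| Probability | Price | Context, instance 0 | Context, instance 1 |
|---|---|---|---|
| $1/C$ | $1/2$ | $x=0$ | $x=0$ |
| $(C-1)/(2C)$ | $1/2-\delta$ | $P_0$ | $P_0$ |
| $(C-1)/(2C)$ | $1/2$ | $P_0$ | $P_a$ |

By (6), no logged price exceeds the optimal price in either instance. Hence $Y=1$ always, for every $\sigma$. The record law of instance 0 does not depend on $a$, and (7) implies (4).

**Target distribution.** Let $p_0$ be a lower bound on $P_0(z=0)$ valid for all $a$, and put $\omega:=\min\{1,(C-1)p_0/2\}$. Let $Q_a$ give mass $1-\omega$ to $x=0$ and mass $\omega$ to $P_0(\cdot\mid z=0)$.

In both instances, $CP$ has a unit atom at $0$ and dominates $\frac{C-1}2P_0$ elsewhere. Thus Assumption 1 holds.

At $x=0$, the optimal price $1/2$ is always logged. On $\{z=0\}$, instance 0 logs its optimal price $1/2$ with probability $1/2$, and instance 1 always logs its optimal price $1/2-\delta$. Thus Assumption 2 holds for every $\zeta\le1$.

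Lemma 9 now gives
$$R^*\gtrsim B^{-2}\min\{1,(C-1)p_0\}\qquad\text{whenever }18N\Lambda\le1. \tag{8}$$

### D.2 Hiding the unexplored segment

**Lemma 10.** *Let $q=2$ and $m\ge22$, and let the $a_j$ be independent uniform nonzero vectors. There are laws $P_a$ supported on $\{\sum_jz_j^2>J/10\}$ that satisfy (7) with $\Lambda=2^{-mJ/20}$.*

*Proof.* A Hamming ball of radius $J/10$ in $\mathbb F_2^J$ has at most $2^{0.47J}$ points. Hence every subspace of dimension at most $J/2$ has a vector at distance greater than $J/10$ from it. Adding such vectors one at a time yields a subspace $\mathcal D$ of dimension $\lceil J/2\rceil$ whose nonzero elements have weight greater than $J/10$. The same observation gives a vector $c$ at distance greater than $J/10$ from $\mathcal D^\perp$.

Let $P_a$ be $P_0$ conditioned on $z\bmod2\in c+\mathcal D^\perp$. More than $J/10$ of the $z_j$ are then odd, which gives the support condition. Under $P_0$, the vector $z\bmod2$ is uniform, so
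$$\frac{dP_a}{dP_0}-1=\sum_{s\in\mathcal D\setminus\{0\}}(-1)^{\langle s,z-c\rangle}.$$
Up to sign, the term indexed by $s$ is the Fourier character of $y$ with frequency $(s_1a_1,\dots,s_Ja_J)$. This frequency is uniform on the set $\mathcal F_s$ of frequencies whose nonzero blocks are exactly the support of $s$. The sets $\mathcal F_s$ are disjoint, and $|\mathcal F_s|\ge2^{(m-1)J/10}$. By Cauchy–Schwarz and Parseval,
$$\mathbb E_a\Big(\int r\,d(P_a-P_0)\Big)^2\le2^J\sum_{s\in\mathcal D\setminus\{0\}}\frac1{|\mathcal F_s|}\sum_{\chi\in\mathcal F_s}\hat r(\chi)^2\le2^{J-(m-1)J/10}\|r\|_\infty^2 .$$
For $m\ge22$, the exponent is at most $-mJ/20$. ∎

**Lemma 11.** *Let $J=1$, let $q$ be prime, and let $a$ be uniform among vectors with first coordinate $1$. Then $P_a:=P_0(\cdot\mid z_1\equiv1\bmod q)$ is supported on $\{z_1^2\ge1\}$ and satisfies (7) with $\Lambda=q^{2-m}$.*

*Proof.* The support claim is clear. Any two distinct indices are linearly independent over $\mathbb F_q$. The $q^{m-1}$ functions $dP_a/dP_0-1$ are therefore orthogonal in $L^2(P_0)$, each with squared norm $q-1$. Apply Bessel's inequality. ∎

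### D.3 Choice of parameters

Put $M:=\lceil20\log_2(18N)\rceil$. For large $N$, we have $L\le M\le30L$. By Lemma 10, (8) applies with $B=4m$ and $p_0=(2\sqrt m)^{-J}$ whenever $m\ge22$ and $mJ\ge M$.

**Part (a).** Take $J=1$ and $m=M$. The dimension is $O(L^2)$, and (8) is the claim.

**Part (b).** Let $m:=\lceil600\rho^{-1}\log(e/\rho)\rceil$. It suffices to show that $R^*\gtrsim m^{-2}$. If $m\ge M$, this follows from part (a), because $C\ge\sqrt L$.

Otherwise, take $J:=\lceil M/m\rceil\le60L/m$. The dimension is again $O(L^2)$. Since $m\le1200\rho^{-2}$, we have $\log(2\sqrt m)\le10\log(e/\rho)$. Hence
$$J\log(2\sqrt m)\le\rho L=\log C .$$
Thus $p_0\ge1/C$ and $(C-1)p_0\ge1/2$, and (8) gives $R^*\gtrsim m^{-2}$.

**Part (c).** Take $J=1$ and $m:=\lfloor\sqrt{d-1}\rfloor-1$. Then $1+(m+1)^2\le d$ and $m-2\ge\sqrt d-4\ge0.6\sqrt d$. By Bertrand's postulate, there is a prime $q$ between $(18N)^{1/(m-2)}$ and twice that number. Lemma 11 and (8), with $p_0=1/B$, give
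$$R^*\gtrsim\min\{1,C-1\}\,(mq^2)^{-3}\ge c(d,C)\,N^{-6/(m-2)}\ge c(d,C)\,N^{-10/\sqrt d}.\qquad∎$$

## E Proofs of Proposition 3 and Theorem 4

### E.1 Proof of Proposition 3

The assumptions imply $\sqrt{d/N}\le e^{-7k}$, $b\ge k^{-2}$ and $20\kappa\le e^k$.

**Polynomial bounds.** The Chebyshev recurrence gives $\sum_j|c_j|\le3^k$. For $u\ge0$, we have $\mathrm{Ch}_k(1+2u)=\cosh(2k\operatorname{arsinh}\sqrt u)$. Consequently,
$$0\le p\le2\ \text{ on }[-1,0],\qquad\tfrac12e^{k\sqrt u}\le p(u)\le2+e^{3k}u\ \text{ on }[0,1]. \tag{9}$$
The last inequality uses $p'\le k9^k\le e^{3k}$ on $[0,1]$. All arguments $S-v_\vartheta(X)$ lie in $[-3/4,3/4]$.

**Privacy noise.** Since $\|\alpha_\vartheta\|\le3$ and $k\sqrt{k+1}\,9^k\le e^{3k}$,
$$\|w_\vartheta\|\le e^{3k},\qquad\|w_\vartheta-w_{\vartheta'}\|\le e^{3k}\|\vartheta-\vartheta'\|.$$
Condition on $\tilde v$. By Lemma 7, the process $\widehat\Psi-\Psi$ is centered. Its value at $0$ has sub-Gaussian norm $O(e^{3k}N^{-1/2})$, and its increments have sub-Gaussian norm $O(e^{3k}N^{-1/2}\|\vartheta-\vartheta'\|)$. Dudley's inequality [16] on the $d$-dimensional ball gives
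$$\mathbb E\sup_\Theta|\widehat\Psi-\Psi|\lesssim e^{3k}\sqrt{d/N}\le e^{-4k}.$$

For $\sigma>0$, the gradient descent bound in Appendix C gives $\mathbb E\,\mathcal E(\tilde\vartheta)\lesssim e^{-7k}$. By Markov's inequality, with probability $1-O(e^{-k})$ we have $\sup_\Theta|\widehat\Psi-\Psi|\le1$ and, if $\sigma>0$, $\mathcal E(\tilde\vartheta)\le e^{-6k}$. We work on this event.

**The true parameter is retained.** If $\sigma=0$, then $S=YT\le v(X)$, so $\Psi(\theta)\le2$. If $\sigma>0$, then (9) and Lemma 8(iii) give
$$\Psi(\theta)\le2+e^{3k}\mathcal E(\tilde\vartheta)^{1/2}\le3 .$$
In both cases, $\theta\in\mathcal K$.

**Low valuations are excluded.** Fix $\vartheta\in\mathcal K$, so that $\Psi(\vartheta)\le5$. Let
$$E:=\{x:\ v_\vartheta(x)<v(x)-b,\ \ \tilde v(x)\ge v(x)-b/2\}.$$
By Assumptions 1 and 2, the event $\{X\in E,\ v(X)-b/2\le T\le v(X)\}$ has probability at least $bQ(E)/(2\kappa)$. On it, $Y=1$ and $S-v_\vartheta(X)\ge b/2$. Since $p\ge0$ on $[-1,1]$, (9) yields
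$$5\ge\frac{b\,Q(E)}{2\kappa}\cdot\frac12e^{k\sqrt{b/2}}=5bk^4Q(E).$$
Hence $Q(E)\le1/(bk^4)\le b$.

The set $\{\tilde v<v-b/2\}$ is empty when $\sigma=0$. When $\sigma>0$, Lemma 8(i) and Markov's inequality bound its $Q$-mass by
$$128\kappa e^{-6k}b^{-3}\le7k^6e^{-5k}\le k^{-2}\le b .$$
Adding the two masses proves the proposition. ∎

### E.2 Proof of Theorem 4(a)

Each party uses Algorithm 1 at most once, so the protocol is $\varepsilon$-LDP. It is non-interactive when $\sigma=0$, because $\tilde v$ is then fixed. We have $b\lesssim(\log(\kappa L)/L)^2$, so the regret bound is trivial if $b>1/4$.

Otherwise, work on the event of Proposition 3. The choice $\vartheta'=\theta$ is feasible in (3) and has objective at most $2b$. The minimizer therefore satisfies $Q(v<v_{\hat\vartheta}-b)\le2b$. Since $\hat\vartheta\in\mathcal K$, we also have $Q(v_{\hat\vartheta}<v-b)\le2b$.

Outside these two sets, $v-2b\le\hat\pi\le v$. By Lemma 6, the regret is at most $6b$. The failure event contributes $O(e^{-k})\lesssim b$. ∎

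### E.3 Proof of Theorem 4(b)

In this subsection, put
$$k:=\lceil\log_2(648N)\rceil,\qquad m:=4k+1,\qquad\gamma:=\Big(\frac{\log(\kappa k)}{6k}\Big)^2,\qquad\delta:=\gamma/4 .$$
For large $N$, we have $L\le k\le2L$, $m\le d$ and $\gamma\le1/9$.

**Matching moments.** Take the nodes $s_j:=(1-\cos(j\pi/k))/4\in[0,1/2]$ for $j=0,\dots,k$. Lagrange interpolation gives coefficients $l_j$, of sign $(-1)^j$, such that $g(-\gamma)=\sum_jl_jg(s_j)$ for every polynomial $g$ of degree at most $k$. Taking $g=1$ and then $g(s)=\mathrm{Ch}_k(1-4s)$ shows that
$$H:=\sum_{j\text{ even}}l_j=1+\sum_{j\text{ odd}}|l_j|\le\mathrm{Ch}_k(1+4\gamma)\le e^{3k\sqrt\gamma}=\sqrt{\kappa k}\le\kappa/\gamma .$$
The last step uses $\log^2t\le8\sqrt t$ for $t\ge1$.

Let $F_1$ give mass $l_j/H$ to each even-indexed node. Let $F_0$ give mass $|l_j|/H$ to each odd-indexed node and mass $1/H$ to $-\gamma$. These probability laws have the same first $k$ moments.

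**Problem instances.** Let $a$ be uniform on the sphere $\mathbb S^{m-1}$. Let $\nu_{a,s}$ be the uniform law on $\{x\in\mathbb S^{m-1}:\langle a,x\rangle=s\}$. Instance 0 has parameter $0$, and instance 1 has parameter $a/4$. Both have target $Q_a:=\nu_{a,-\gamma}$, on which their optimal prices are $1/2$ and $1/2-\delta$. In instance $i$:

- with probability $1/C$, draw $X\sim Q_a$ and log the price $1/2-\delta$;
- otherwise, draw $s\sim F_i$ and $X\sim\nu_{a,s}$, and log the price $1/2$.

Every customer buys, and Assumption 1 holds. On the target, instance 1 always logs its optimal price.

On the target, instance 0 logs the price $1/2$ with probability $(C-1)/(H+C-1)$, and logs $1/2-\delta$ otherwise. Since $C-1\ge C/2\ge2\zeta\delta H$, this probability is at least $\zeta\delta$. Thus Assumption 2 holds for $h<\delta$. For $h\ge\delta$, the window contains both prices.

**Bounding $\Lambda$.** We use two classical identities [1]. If $r=\sum_jr_j$ is the expansion of $r$ in spherical harmonics, then
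$$\int r\,d\nu_{a,s}=\sum_j\mathsf P_j(s)\,r_j(a)\quad\text{in }L^2(da),$$
where $\mathsf P_j$ is the Gegenbauer polynomial of degree $j$ for $\mathbb S^{m-1}$, normalized by $\mathsf P_j(1)=1$. Moreover,
$$\mathsf P_j(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,\Xi\big)^j,$$
where $\Xi$ is one coordinate of a uniform point on $\mathbb S^{m-2}$.

The base of this power has modulus at most $1$, and at most $2^{-1/2}$ when $|s|,|\Xi|\le1/2$. The spherical cap bound gives $\Pr(|\Xi|>1/2)\le2e^{-(m-1)/8}=2e^{-k/2}$. Hence $|\mathsf P_j(s)|\le3\cdot2^{-k/2}$ for $j>k$ and $|s|\le1/2$. For $j\le k$, moment matching gives $\int\mathsf P_j\,d(F_1-F_0)=0$. By orthogonality,
$$\mathbb E_a\Big(\iint r\,d\nu_{a,s}\,d(F_1-F_0)(s)\Big)^2\le36\cdot2^{-k}\|r\|_\infty^2 .$$
Thus (4) holds with $\Lambda=36\cdot2^{-k}\le1/(18N)$. Lemma 9, with $\omega=1$, gives
$$R^*_{\rm NI}\ge\gamma/48\gtrsim\big(\log(\kappa L)/L\big)^2.\qquad∎$$
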